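\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Relating entropic and PID conjugation via linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Entropic conjugation is an operation on Shannon entropies that exchanges redundancy and synergy. Rosas, Gutknecht, Mediano and Gastpar made this precise for every partial information decomposition (PID): conjugating a conditional mutual information between sources and target amounts to replacing each of its atoms by the order-dual atom. Here we give a simpler proof of their theorem, valid for any PID of variables with finite entropies. A PID expands one set function in terms of others, and both conjugations turn out to be the same linear map on set functions. Applying this map to the expansion proves the theorem.
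\end{abstract}

\maketitle

Several variables can inform about a target redundantly, when each of them suffices, or synergistically, when they have to be observed together. Partial information decomposition (PID) separates these modes into information atoms~\cite{WB}, whose values are not fixed by Shannon entropies alone. It is therefore useful to know which statements about atoms hold however they are measured.

One such statement is the main theorem of Rosas, Gutknecht, Mediano and Gastpar~\cite[Th.~1]{RGMG}. They introduced a conjugation of entropies, and showed that it acts on the conditional mutual information between sources and target just as turning the PID lattice upside down does. Their proof finds the atoms that make up a conditional mutual information, follows this collection through the lattice duality, and recognises the image as the atoms of a second conditional mutual information. We know of no other proof of the general statement.

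Here we show that no collection of atoms needs to be followed. Both conjugations are instances of the classical dual of a set function, and the theorem expresses the linearity of that dual. We also state and prove a precise form of the uniqueness that Ref.~\cite{RGMG} asserts informally next to its theorem. Complete arguments are given in the Appendix.

\vspace{.4cm}
\paragraph{Two conjugations.}

We first recall the definitions used in Ref.~\cite{RGMG}. Consider sources $\bm X=(X_1,\dots,X_n)$ and a target $Y$, with all entropies finite. For $\bm s\subseteq I_n=\{1,\dots,n\}$, write $\bm X^{\bm s}$ for the sources indexed by $\bm s$, and $-\bm s$ for the complementary set of indices.

\begin{definition}
The \emph{entropic conjugation} of a system $\bm Z$ is the linear operation on combinations of entropies given by
\begin{equation}
H(\bm Z^{\bm c})^*:=H(\bm Z^{-\bm c})-H(\bm Z).
\end{equation}
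\end{definition}

In the presence of a target, the system is $\bm Z=(\bm X,Y)$.

Following Ref.~\cite{bits}, we label atoms by the set $\mathcal B_n$ of monotone functions $f$ from the subsets of $I_n$ to $\{0,1\}$ with $f(\varnothing)=0$ and $f(I_n)=1$, ordered pointwise. The value $f(\bm s)$ says whether the atom can be accessed from $\bm X^{\bm s}$. The usual antichain label lists the minimal sets on which $f=1$. We collect the mutual informations into a single set function,
\begin{equation}
m(\bm s):=I(\bm X^{\bm s};Y).
\end{equation}

\begin{definition}
A \emph{PID} is a family of real numbers $I_\partial^f$ such that, as functions of $\bm s$,
\begin{equation}\label{eq:pid}
m=\sum_{f\in\mathcal B_n} I_\partial^f\, f .
\end{equation}
The \emph{PID conjugation} acts on labels, and on expansions in atoms, by
\begin{align}
f^\dagger(\bm s)&:=1-f(-\bm s),\\
\Big(\sum_f c_f I_\partial^f\Big)^\dagger&:=\sum_f c_f I_\partial^{f^\dagger}.
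\end{align}
\end{definition}

Equation~\eqref{eq:pid} is the standard requirement that $I(\bm X^{\bm s};Y)$ be the sum of the atoms with $f(\bm s)=1$. To apply $\dagger$ to a linear combination of the $m(\bm s)$, one first expands it by this equation. The atoms may have either sign, and need not come from any particular measure of redundancy.

\vspace{.4cm}
\paragraph{One linear map behind both.}

We can now state the theorem of Ref.~\cite{RGMG}, together with the facts about $\dagger$ and $*$ that accompany it there.

\begin{theorem}\label{th:main}
The map $f\mapsto f^\dagger$ is an order-reversing involution of $\mathcal B_n$. For every PID, $\dagger$ and $*$ agree on all linear combinations of the $I(\bm X^{\bm s};Y)$. In particular, for disjoint $\bm a,\bm b\subseteq I_n$,
\begin{align}
I(\bm X^{\bm a};Y|\bm X^{\bm b})^\dagger
&=\sum_{f\in\mathcal B_{\bm a}^{\bm b}} I_\partial^{f^\dagger}
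=I(\bm X^{\bm a};Y|\bm X^{\bm b})^*\nonumber\\
&=I\big(\bm X^{\bm a};Y|\bm X^{-(\bm a\cup\bm b)}\big),\label{eq:main}
\end{align}
where $\mathcal B_{\bm a}^{\bm b}=\{f\in\mathcal B_n: f(\bm a\cup\bm b)=1,\ f(\bm b)=0\}$.
\end{theorem}

Our proof rests on the linear map $D$ that sends a set function $v$ to
\begin{equation}
(Dv)(\bm s):=v(I_n)-v(-\bm s).
\end{equation}
On the left of Eq.~\eqref{eq:pid} this map is entropic conjugation, since $(Dm)(\bm s)=m(\bm s)^*$. On the right it is PID conjugation, since $Df=f^\dagger$. Hence the theorem is what one obtains by applying $D$ to both sides of the definition of a PID.

As an illustration, take $n=2$, with redundancy $R$, synergy $S$ and unique informations $U_1,U_2$. Then $m(\{1\})=R+U_1$, while
\begin{equation}
(Dm)(\{1\})=m(\{1,2\})-m(\{2\})=S+U_1 .
\end{equation}
Thus $D$ has replaced $R$ by $S$ and left $U_1$ in place.

\vspace{.4cm}
\paragraph{Comparison with earlier arguments.}

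The proof in Ref.~\cite{RGMG} is already elementary, so it is worth saying exactly what is saved. That proof
\begin{itemize}
\item[(i)] expands a conditional mutual information over $\mathcal B_{\bm a}^{\bm b}$, using a separate lemma;
\item[(ii)] computes the image of $\mathcal B_{\bm a}^{\bm b}$ under $\dagger$, and rewrites its two constraints in the form the lemma requires;
\item[(iii)] applies the lemma a second time, in reverse;
\item[(iv)] compares the outcome with a general formula for the entropic conjugate of a conditional mutual information, whose verification is left to the reader.
\end{itemize}
In our proof, the linearity of $D$ replaces (ii) and (iii). Step (i) plays no part in showing that the conjugations agree, and survives as one sentence that identifies the sum in Eq.~\eqref{eq:main}. In place of (iv) we conjugate three entropies, and the conditional formula comes out as a consequence. Both proofs use the change of summation variable $f\mapsto f^\dagger$.

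The ingredients are known. The map $D$ is the dual, or conjugate, of a cooperative game~\cite{Grabisch}, and $f^\dagger$ is the usual dual of a Boolean function~\cite{CH}. In secret sharing, $m/H(Y)$ is called the access function, and its dual is considered by Farr\`as, Hansen, Kaced and Padr\'o~\cite{FHKP}. Kaced~\cite{Kaced} applied polymatroid duality to entropy expressions through the operator
\begin{equation}\label{eq:kaced}
H(\bm Z^{\bm c})^\perp=H(\bm Z^{\bm c})^*+\sum_{j\in\bm c}H(Z_j).
\end{equation}
He computed its effect on conditional mutual information, and noted that it takes a secret sharing problem to the one for the dual access structure. Rauh~\cite{Rauh} related access structures to PID atoms.

Within the PID literature, Gutknecht, Makkeh and Wibral~\cite{babel} observed that the atoms inaccessible from $\bm X^{\bm s}$ sum to $I(\bm X^{-\bm s};Y|\bm X^{\bm s})$. This is the image of Eq.~\eqref{eq:pid} under $D$, evaluated at $-\bm s$. The lattice duality has also been shown to exchange the degrees of redundancy and vulnerability~\cite{observables}. Our contribution is to base the proof of Th.~\ref{th:main} on the single map $D$.

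\vspace{.4cm}
\paragraph{Uniqueness of the conjugations.}

Reference~\cite{RGMG} describes $*$ as the only operation that order duality induces through PID. The next result gives this a precise meaning. It is not needed for Th.~\ref{th:main}. Let $e_i\in\mathcal B_n$ label the unique information of $X_i$, so that $e_i(\bm s)=1$ exactly when $i\in\bm s$.

\begin{proposition}\label{prop:unique}
(a) The only bijection $\sigma$ of $\mathcal B_n$ that fixes every $e_i$ and satisfies $f\le g\Leftrightarrow\sigma g\le\sigma f$ is $\dagger$.

(b) Let $L$ be a linear operation on combinations of entropies of a discrete system $\bm Z=(Z_1,\dots,Z_N)$, with $N\ge2$. Suppose that, for each choice of target $Z_j$ with the other variables as sources, $L$ agrees with $\dagger$ on all $I(\bm Z^{\bm s};Z_j)$ with $j\notin\bm s$. Then $L\phi=\phi^*$ for every combination $\phi$ that vanishes whenever the variables are jointly independent.
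\end{proposition}

Neither the condition on the $e_i$ nor the one on $\phi$ can be dropped. For $n\ge2$, composing $\dagger$ with a swap of two sources gives another order-reversing bijection. The operator in Eq.~\eqref{eq:kaced} satisfies the hypothesis of (b), but differs from $*$ on $H(Z_j)$.

\vspace{.4cm}
\paragraph{Conclusion.}

A PID writes the mutual information, seen as a function of the set of sources, as a weighted sum of Boolean functions. Entropic conjugation dualises the sum, and PID conjugation dualises its terms. They agree because the dual is linear. The weights are never examined, which explains why the result holds for every way of measuring redundancy and synergy that yields a PID.

\appendix
\section*{Appendix}

\section{Agreement of the conjugations}

\begin{proof}[Proof of Th.~\ref{th:main}]
Both $\bm s\mapsto-\bm s$ and $t\mapsto1-t$ are order-reversing involutions. Hence $f^\dagger\in\mathcal B_n$, $f^{\dagger\dagger}=f$, and $f\le g\Leftrightarrow g^\dagger\le f^\dagger$.

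Conjugating the three terms of $m(\bm s)=H(Y)+H(\bm X^{\bm s})-H(\bm X^{\bm s},Y)$ gives
\begin{align*}
m(\bm s)^*&=H(\bm X)+H(\bm X^{-\bm s},Y)-H(\bm X^{-\bm s})-H(\bm X,Y)\\
&=m(I_n)-m(-\bm s)=(Dm)(\bm s).
\end{align*}
Also $Df=f^\dagger$, because $f(I_n)=1$. Applying $D$ to Eq.~\eqref{eq:pid}, and then renaming $f$ as $f^\dagger$, we get
\begin{equation*}
m(\bm s)^*=\sum_f I_\partial^f f^\dagger(\bm s)=\sum_f I_\partial^{f^\dagger}f(\bm s)=m(\bm s)^\dagger .
\end{equation*}
By linearity, $*$ and $\dagger$ agree on all combinations of the $m(\bm s)$.

Equation~\eqref{eq:main} is the case $I(\bm X^{\bm a};Y|\bm X^{\bm b})=m(\bm a\cup\bm b)-m(\bm b)$. Here $I_\partial^f$ has coefficient $f(\bm a\cup\bm b)-f(\bm b)$, which by monotonicity is the indicator of $\mathcal B_{\bm a}^{\bm b}$. The common conjugate is $m(-\bm b)-m(-(\bm a\cup\bm b))$, which equals $I(\bm X^{\bm a};Y|\bm X^{-(\bm a\cup\bm b)})$ by the chain rule, as $\bm a$ and $\bm b$ are disjoint.
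\end{proof}

\section{Uniqueness}

\begin{proof}[Proof of Prop.~\ref{prop:unique}]
(a) We use the standard fact that the $e_i$ generate the lattice (see Ref.~\cite{JMR} for its role in PID). The set $\mathcal B_n$ is closed under pointwise maxima and minima. These are its least upper and greatest lower bounds, so $\sigma$ exchanges them. By monotonicity, every $f\in\mathcal B_n$ satisfies
\begin{equation*}
f=\max_{\bm s:f(\bm s)=1}\ \min_{i\in\bm s}e_i ,
\end{equation*}
where no index set is empty because $f(I_n)=1$ and $f(\varnothing)=0$. Thus $\sigma f=\min_{\bm s:f(\bm s)=1}\max_{i\in\bm s}e_i$, and there is at most one such $\sigma$. The map $\dagger$ is one, by Th.~\ref{th:main} and the identity $1-e_i(-\bm s)=e_i(\bm s)$.

(b) The chain rule gives
\begin{equation*}
H(\bm Z^{\bm c})=\sum_{j\in\bm c}\Big(H(Z_j)-I\big(\bm Z^{\bm c\cap\{1,\dots,j-1\}};Z_j\big)\Big).
\end{equation*}
Hence $\phi=\sum_j\mu_jH(Z_j)+\psi$ for some scalars $\mu_j$, where $\psi$ is a combination of terms $I(\bm Z^{\bm s};Z_j)$ with $j\notin\bm s$. Let $Z_j$ be a fair bit and let all other variables be constant. Then $\phi=\psi=0$, so $\mu_j=0$. As $j$ was arbitrary, $\phi=\psi$. On each term of $\psi$, the operation $L$ agrees with $\dagger$ by hypothesis, and so with $*$ by Th.~\ref{th:main}.
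\end{proof}

\begin{thebibliography}{99}

\bibitem{WB} P. L. Williams and R. D. Beer, \emph{Nonnegative decomposition of multivariate information}, arXiv:1004.2515 (2010).

\bibitem{RGMG} F. E. Rosas, A. Gutknecht, P. A. M. Mediano, and M. Gastpar, \emph{Characterising high-order interdependence via entropic conjugation}, arXiv:2410.10485 (2024); Commun. Phys. (2025), doi:10.1038/s42005-025-02250-7. Numbering and comparisons refer to the arXiv version.

\bibitem{bits} A. J. Gutknecht, M. Wibral, and A. Makkeh, \emph{Bits and pieces: Understanding information decomposition from part-whole relationships and formal logic}, Proc. R. Soc. A \textbf{477}, 20210110 (2021).

\bibitem{Grabisch} M. Grabisch, \emph{Set Functions, Games and Capacities in Decision Making} (Springer, 2016).

\bibitem{CH} Y. Crama and P. L. Hammer, \emph{Boolean Functions: Theory, Algorithms, and Applications} (Cambridge University Press, 2011).

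\bibitem{FHKP} O. Farr\`as, T. B. Hansen, T. Kaced, and C. Padr\'o, \emph{On the information ratio of non-perfect secret sharing schemes}, Cryptology ePrint Archive, Paper 2014/124.

\bibitem{Kaced} T. Kaced, \emph{The entropy region is not closed under duality}, arXiv:1611.04109 (2016).

\bibitem{Rauh} J. Rauh, \emph{Secret sharing and shared information}, arXiv:1706.06998 (2017).

\bibitem{babel} A. J. Gutknecht, A. Makkeh, and M. Wibral, \emph{From Babel to Boole: The logical organization of information decompositions}, arXiv:2306.00734 (2023), Eq.~(20).

\bibitem{observables} A. J. Gutknecht, F. E. Rosas, D. A. Ehrlich, A. Makkeh, P. A. M. Mediano, and M. Wibral, \emph{Shannon observables: A scalable approach to information decomposition}, arXiv:2504.15779, App.~B.

\bibitem{JMR} A. Jansma, P. A. M. Mediano, and F. E. Rosas, \emph{The fast M\"obius transform: An algebraic approach to information decomposition}, arXiv:2410.06224 (2024).

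\end{thebibliography}

\end{document}
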